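# A Theft-Proof Design for Funding Public Goods with Secret Challenges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic Finance subsidizes public goods efficiently, but a cartel can steer the subsidy to sham projects and keep it. We design a mechanism in which this is never profitable in equilibrium, whatever the cartel's size or stakes, even if it can contract on every report. Each party to the cartel must hold between one and $k$ identities. One extra number per identity (its "challenge"), the bills and the sponsor's random draw must stay secret. For risk-neutral citizens with nonnegative additive values, one identity and no side contracts, truthful reporting is dominant. It delivers at least a fraction $1-2k/b$ of first-best welfare, where $b$ is the benefit–cost ratio of the first best. No voluntary, ex post truthful, theft-proof mechanism can reduce $2k$ below $\max\{1,k-1\}$. For a single project and $k=1$, the optimal guarantee is exactly $1-1/b$, and a second mechanism attains it. The main cost of the first mechanism is that any citizen can block funding at no charge.

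## 1. Introduction

A sponsor who does not know which public goods deserve money can let their beneficiaries decide. Quadratic Finance (QF), due to Buterin, Hitzig and Weyl (2019; henceforth BHW), does this by matching contributions generously enough to cancel free riding. The same match invites theft, since a group can invent a project, contribute to it and divide the proceeds. BHW identify collusion and false identities as the chief threats to their design and leave them unresolved. We ask how much of the benefit of subsidized funding survives if theft must be unprofitable.

The two familiar options both fail. A mechanism with no subsidy has nothing to steal, but provides almost nothing in a large society with independent private values (Mailath and Postlewaite 1990). A deterministic subsidy can be stolen even when contributions are secret, because the cartel can promise a payout only if funding reaches its target.

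Our solution makes it expensive for a cartel to discipline its members. Citizens report their values, and the sponsor funds the projects whose benefit per dollar exceeds a random hurdle. Each citizen also submits a secret *challenge*, which raises the hurdle and cancels part of her bill. A small challenge looks like bad luck. To deter challenges, a cartel must therefore destroy money after bad luck, and we arrange that it must destroy at least what it would steal.

We prove three results, all for risk-neutral citizens with quasi-linear utility.

1. For nonnegative additive values, one mechanism stops theft by collusion and false identities together (Theorem 1). The cartel may have any size, post any bonds, use a mediator and run many shams alongside genuine projects, provided each member holds between one and $k$ identities. Truthful play loses at most a fraction $2k/b$ of first-best welfare, whatever the population.
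2. A loss of this order is necessary (Theorem 2). Collusion alone forces a worst-case loss of $1/b$ on every voluntary Bayesian mechanism in large populations. False identities force a coefficient of at least $k-1$ on voluntary, ex post truthful mechanisms.
3. For a single project and $k=1$, the loss $1/b$ is attained (Theorem 3). The mechanism that attains it also accepts negative, non-concave and interacting values.

The positive results require that challenges and bills cannot be proved to others, and that cartel members best respond. They bound what a cartel can earn; they do not say that colluders with real stakes can never improve on truthful play.

Section 2 gives background and Section 3 the model. Section 4 presents the design and the lower bounds, and Section 5 the second mechanism. Section 6 discusses applications and Section 7 concludes.

## 2. Background

### 2.1 Collusion and fraud

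In BHW's capital-constrained rule, the leading term of a project's funding is $\alpha(\sum_i\sqrt{c_i})^2$, where $c_i$ are contributions. Any group of more than $1/\alpha$ identities can extract money without limit if it coordinates. BHW observe that a cartel which merely shares revenue will unravel, since each member prefers that the others pay.

Cartels have better contracts than revenue sharing. They can use targets with forfeited deposits (Holmström 1982). They can monitor members through secret instructions (Rahman and Obara 2010). They can make one punishment enforce many actions (Abreu, Milgrom and Pearce 1991). Our model allows all of these within a funding round.

### 2.2 Literature

Weyl (2017) studies collusion and fraud in Quadratic Voting. Miller, Weyl and Kanich (2025) modify QF to discount support from socially connected donors, which requires data on those connections. Buterin (2019) proposes making contributions unprovable. Dal Bó (2007) analyzes how secrecy affects the cost of bribing voters.

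The closest work in method is Breckenridge et al. (2025), who add noise to a published tally to raise the cost of bribery in binary votes. We randomize the allocation itself, and raise the cost of enforcement to the full value of the prize. Randomness is also used against collusion by McSherry and Talwar (2007), Ortner and Chassang (2018), and von Negenborn and Pollrich (2020). The challenge descends from the secret refund of campaign donations proposed by Ackerman and Ayres (2002).

Che and Kim (2006) neutralize collusion by making the coalition the residual claimant, using a known prior. Bierbrauer and Hellwig (2016) show that a different notion of coalition-proofness leaves only voting mechanisms. False identities are studied by Yokoo, Sakurai and Matsubara (2004) for auctions and by Mazorra (2024) for excludable goods. We know of no earlier subsidy mechanism with a welfare guarantee independent of population that resists cartels of unbounded size and stakes.

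Our bills build on Clarke (1971) and our lower bounds on the envelope argument of Myerson (1981). The idea of adding up the incentive constraints for deviations that cannot be told apart comes from the theory of partnerships (Legros and Matthews 1993; Rahman and Obara 2010).

## 3. Model

### 3.1 Individual preferences

There are finitely many citizens and a finite set $P$ of projects. Project $p$ costs $M^p>0$. If it is funded, citizen $i$ receives $M^pv_i^p$, so $v_i^p\ge0$ is her value per dollar. Write $v^p=\sum_i v_i^p$. Values are private and add across projects. Citizens maximize expected value minus expected payments.

This covers goods with a fixed cost. It also covers BHW's divisible goods with concave increasing values, funded on any finite grid. Each increment is then a project, and we require reported values per dollar to be nonincreasing across the increments of a good. The rule in Section 4 then always funds an initial segment of them.

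### 3.2 Funding mechanisms and welfare

A mechanism receives one message from each *identity*. It chooses, possibly at random, the funded projects, a private bill for each identity, and a *public record* that includes the funding decision. The sponsor pays for the projects and collects the bills. The mechanism is *voluntary* if each identity has a message whose expected bill is at most zero, whatever the others send. Nobody can be excluded from a funded good.

The sponsor values a dollar of spending at $\lambda\ge1$. The case $\lambda=1$ is BHW's baseline, and $\lambda>1$ represents a limited budget. Treating bills as transfers, welfare is $\sum_{p\text{ funded}}M^p(v^p-\lambda)$. The first best funds $P^*=\{p:v^p>\lambda\}$ and has welfare $W^*$. When $P^*\neq\emptyset$, its benefit–cost ratio is

$$b=\frac{\sum_{p\in P^*}M^pv^p}{\sum_{p\in P^*}M^p}>\lambda .$$

### 3.3 Cartels

A *cartel* is a finite set $C$ of persons. Member $j$ controls a nonempty set $I_j$ of identities, chooses their messages jointly and pays their bills. These sets are disjoint, and all remaining identities belong to *outsiders*.

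A *contract* specifies a random state $\omega$, a private signal about $\omega$ for each member, and gross payoffs $\Pi_j(\omega,\text{public record})$. Gross payoffs include enjoyment of the goods, diverted money and all side payments. We assume only that $|\Pi_j|$ is bounded by an integrable function of $\omega$. In particular, a member need not know the terms that apply to her.

The state includes all private randomization and the outsiders' messages, which are arbitrary. It is independent of the mechanism's random draw. An *equilibrium* is a Bayes–Nash equilibrium among the members. We write $u_j$ for member $j$'s expected gross payoff minus her expected bills.

A project is a *sham* if outsiders never support it, that is, they always report zero for it. The cartel may pocket everything paid to shams.

**Definition 1 (Theft-Proofness).** A mechanism is *$k$-theft-proof* if $\sum_{j\in C}u_j\le0$ in every equilibrium of every contract such that $|I_j|\le k$ for all $j$ and

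$$\sum_{j\in C}\Pi_j\le\sum_{\text{funded shams }p}M^p .$$

The inequality says that the contract can redistribute or destroy money but cannot create it. Anyone who pays money in, including a counterparty to a bet, must be counted as a member.

### 3.4 Vulnerable mechanisms

Secrecy does not protect a deterministic rule. The following is Holmström's forcing contract in our setting.

**Proposition 1 (Deterministic Subsidies Can Be Stolen).** Consider a deterministic mechanism for one good, with nonnegative bills. Suppose that, for some nondecreasing valuations, it has a pure Nash equilibrium with funding $F^*$ and bills $t_i$ such that $F^*>\sum_it_i$. Then it is not $1$-theft-proof, even if only the funding level is public.

**Proof.** Let the $n$ citizens form a cartel around a sham, and put $\delta=(F^*-\sum_it_i)/n>0$. Pay member $i$ the amount $t_i+\delta$ if funding is at least $F^*$, and nothing otherwise. This contract is feasible, and the original messages give each member $\delta$.

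A deviation that brings funding below $F^*$ gives at most zero. A deviation that keeps funding at least $F^*$ cannot lower the deviator's bill, or it would have been profitable in the original game. So the original messages are an equilibrium. ∎

This applies to QF and to its capital-constrained version.

## 4. Design and Analysis

**Definition 2 (Challenge Finance).** Fix $\kappa>0$. Under *Challenge Finance* (CF), each identity $i$ submits reports $r_i^p\ge0$ and one challenge $z_i\ge0$. Let $r^p=\sum_ir_i^p$, $r_{-i}^p=r^p-r_i^p$ and $Z=\sum_iz_i$.

1. The sponsor draws $q\ge1$ with $\Pr[q>s]=1/s$ and sets the hurdle $y=\kappa e^Zq$.
2. Project $p$ is funded if and only if $r^p>\max\{\lambda,y\}$.
3. Let $s_i=e^{-z_i}y$, the hurdle without $i$'s challenge. For each $p$ with $r^p>\lambda$ and $r_i^p>0$, identity $i$ pays

$$\tau_i^p=M^pe^{z_i}\big(\max\{\lambda,s_i\}-r_{-i}^p\big)^+\,\mathbf 1\big[s_i<h_i^p(z_i)\big],\tag{1}$$

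where

$$h_i^p(z)=r_{-i}^p+r_i^p\,e^{-z/(2\sigma_i^p)},\qquad\sigma_i^p=r_i^p/r^p .$$

For other projects $\tau_i^p=0$. The total bill is $\tau_i=\sum_p\tau_i^p$. The public record consists of all reports, the hurdle and the funding decision. The challenges, the bills and $q$ are secret.

With no challenges, (1) is Clarke's pivot payment at a price of $\max\{\lambda,y\}$ per dollar. Like QF, the rule is anonymous, uses no prior and is unaffected by citizens who submit nothing.

We will use the bounds

$$e^{-z}r^p\le h_i^p(z)\le r^p.\tag{2}$$

The upper bound is immediate. With $\phi(t)=1-e^{-t}$ and $\sigma=\sigma_i^p$, the lower bound reads $\sigma\phi(z/2\sigma)\le\phi(z)$. For $\sigma\ge1/2$ this holds because $\phi$ is increasing and $\sigma\le1$. For $\sigma<1/2$, concavity gives $\phi(z)\ge2\sigma\phi(z/2\sigma)$.

### 4.1 Baseline analysis

**Proposition 2 (Truthfulness and Efficiency).** For a citizen with one identity and no side contract, reporting truthfully with $z_i=0$ is a dominant strategy in CF. She then never pays more than the value she receives. If everyone plays this way, only projects in $P^*$ are funded, and expected welfare is at least $(1-\kappa/b)W^*$.

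**Proof.** Fix $q$ and the other messages. Then $s_i=\kappa e^{Z-z_i}q$ does not depend on $i$'s message. Fix $p$ and put $d=(\max\{\lambda,s_i\}-r_{-i}^p)^+$.

Whenever $p$ is funded, $i$ pays at least $M^pd$ for it. Indeed, if $r_i^p=0$ then $d=0$, and otherwise $s_i<e^{-z_i}r^p\le h_i^p(z_i)$ by (2). Since bills are nonnegative, her payoff from $p$ is at most $M^p(v_i^p-d)^+$.

If she is truthful and $z_i=0$, she pays $M^pd$ when $p$ is funded and nothing otherwise. Funding implies $v_i^p\ge d$, and its absence implies $v_i^p\le d$. So she attains the bound for every project at once.

Under truthful play, no project outside $P^*$ is funded, and $p\in P^*$ fails with probability $\min\{1,\kappa/v^p\}$. By Jensen's inequality the expected loss is at most

$$\kappa\sum_{p\in P^*}M^p\Big(1-\frac{\lambda}{v^p}\Big)\le\kappa\Big(1-\frac\lambda b\Big)\sum_{p\in P^*}M^p=\frac\kappa bW^*.\qquad∎$$

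### 4.2 Collusion and fraud

Our main result covers genuine projects as well as shams. Let $o^p$ be the outsiders' total report for $p$.

**Theorem 1 (Theft-Proofness of Challenge Finance).** Let $\kappa\ge2k$, and consider any cartel whose members each hold between one and $k$ identities. Suppose that for some integrable $U(\omega)$ the contract always satisfies

$$\sum_{j\in C}\Pi_j\le U(\omega)+\sum_{p\text{ funded}}M^p\Big(1-\frac{o^p}{\kappa}\Big)^+.\tag{3}$$

Then $\sum_{j\in C}u_j\le\mathbb E\,U$ in every equilibrium. In particular, CF is $k$-theft-proof.

**Proof.** Fix an equilibrium. All messages are functions of $\omega$. Members' bills have finite expectation, because reporting zero is free. Let $\varepsilon>0$, and write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

*Step 1: a challenge looks like bad luck.* The event $q\ge e^\varepsilon$ has probability $e^{-\varepsilon}$. Conditional on it, $q$ has the unconditional law of $e^\varepsilon q$. Hence, for $g$ nonnegative or bounded by an integrable function of $\omega$,

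$$e^{-\varepsilon}\,\mathbb E\,g(\omega,e^\varepsilon y)=\mathbb E\big[g(\omega,y);\,q\ge e^\varepsilon\big].\tag{4}$$

*Step 2: the incentive constraints.* Let member $j$ add $\varepsilon$ to the challenge of one identity $i\in I_j$, whatever her signal. Call her resulting payoff $u_j'$. The reports and $s_i$ are unchanged, and $y$ becomes $e^\varepsilon y$.

By (1), the bill of $i$ becomes $e^\varepsilon(\tau_i-\Delta_i)$, where $\Delta_i=\sum_p\Delta_i^p$ and

$$\Delta_i^p=M^pe^{z_i}\big(\max\{\lambda,s_i\}-r_{-i}^p\big)^+\,\mathbf 1\big[h_i^p(z_i+\varepsilon)\le s_i<h_i^p(z_i)\big]\ge0 .$$

Here $\Delta_i^p=0$ when (1) does not apply.

The bill of any other identity $l\in I_j$ is a nonnegative function of $(\omega,y)$ and changes only through $y$. By (4), $e^{-\varepsilon}$ times its new expectation is at most $\mathbb E\tau_l$. Applying (4) also to $\Pi_j$,

$$e^{-\varepsilon}u_j'\ \ge\ \mathbb E[\Pi_j;\,q\ge e^\varepsilon]-\sum_{l\in I_j}\mathbb E\tau_l+\mathbb E\Delta_i\ =\ u_j-\mathbb E[\Pi_j;\,q<e^\varepsilon]+\mathbb E\Delta_i .$$

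In equilibrium $u_j'\le u_j$. Average over the at most $k$ identities in $I_j$ and sum over $j$. Writing $I$ for the set of all the cartel's identities, we obtain

$$(1-e^{-\varepsilon})\sum_ju_j+\frac1k\sum_{i\in I}\mathbb E\Delta_i\ \le\ \mathbb E\Big[\sum_j\Pi_j;\,q<e^\varepsilon\Big].\tag{5}$$

Define

$$S(\omega)=\big\{p:r^p>\max\{\lambda,\kappa e^Z\}\big\},\qquad G(\omega)=\sum_{p\in S(\omega)}M^p\Big(1-\frac{o^p}\kappa\Big)^+ .$$

Every funded project lies in $S$, since $q\ge1$. By (3) and the independence of $q$ and $\omega$, the right side of (5) is at most $(1-e^{-\varepsilon})\mathbb E[U+G]$. Therefore

$$\sum_ju_j+\frac1k\,\mathbb E\Big[\sum_{i\in I}\frac{\mathbb E_q\Delta_i}{1-e^{-\varepsilon}}\Big]\ \le\ \mathbb E\,U+\mathbb E\,G,\tag{6}$$

where $\mathbb E_q$ integrates over $q$ with $\omega$ fixed.

*Step 3: the gain from challenging.* Fix $\omega$, a project $p\in S$ and an identity $i\in I$ with $r_i^p>0$. Drop the superscript $p$. The variable $s_i$ has density $\kappa e^{Z-z_i}s^{-2}$ on $s\ge\kappa e^{Z-z_i}$.

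For small $\varepsilon$ we have $r>\kappa e^{Z+\varepsilon}$. By (2), the interval $[h_i(z_i+\varepsilon),h_i(z_i)]$ then lies in this support and below $r$. Thus

$$\mathbb E_q\Delta_i^p\ \ge\ \frac{M\kappa e^Z}{r^2}\int_{h_i(z_i+\varepsilon)}^{h_i(z_i)}(s-r_{-i})\,ds\ =\ \frac{M\kappa}{2}\,\sigma_i^2\,e^{Z-z_i/\sigma_i}\big(1-e^{-\varepsilon/\sigma_i}\big).$$

It follows that

$$\liminf_{\varepsilon\to0}\frac{\mathbb E_q\Delta_i^p}{1-e^{-\varepsilon}}\ \ge\ \frac{M\kappa}2\,\sigma_ie^{Z-z_i/\sigma_i}.\tag{7}$$

*Step 4: the gains cannot be exhausted.* Sum over the cartel's identities with $r_i>0$. Their shares $\sigma_i$ total $1-o/r$, and their challenges total at most $Z$. Using $e^t\ge1+t$,

$$\sum_i\sigma_ie^{Z-z_i/\sigma_i}\ \ge\ \Big(1-\frac or\Big)(1+Z)-Z\ =\ 1-\frac{o(1+Z)}r\ \ge\ 1-\frac o\kappa .$$

The last step uses $1+Z\le e^Z<r/\kappa$. The left side is nonnegative, so it is at least $(1-o/\kappa)^+$.

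Now sum (7) over $p\in S$ and apply Fatou's lemma in (6) along a sequence $\varepsilon\to0$. This gives

$$\sum_ju_j+\frac{\kappa}{2k}\,\mathbb E\,G\le\mathbb E\,U+\mathbb E\,G .$$

Since $\kappa\ge2k$, the first claim follows. Shams have $o^p=0$, so the contracts in Definition 1 satisfy (3) with $U=0$. ∎

To interpret (3), suppose project $p$ gives the members $B^p$ per dollar in enjoyment and diverted money, and the contract creates no money. Their total payoff is then at most

$$\mathbb E\sum_pM^p\Big(B^p-\big(1-o^p/\kappa\big)^+\Big)^+ .$$

This is what they could get by buying projects themselves, with a discount of one dollar for every $\kappa$ dollars of benefit reported by outsiders.

Unverifiable talk after the round does not help the cartel. Each bill depends only on the reports, the hurdle and the payer's own challenge. Other members therefore learn nothing about a deviation beyond $y$. The deviator can say whatever she would have said at the same $y$ had she obeyed, so Step 2 is unchanged.

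### 4.3 Intuition

Suppose a project costing one dollar is funded with probability $\pi$ when its supporters' values total $v>1$, and that bills are negligible. A cartel can manufacture the same incentives by depositing $v-1$ dollars, to be destroyed if its sham is rejected. Its profit is $\pi-(1-\pi)(v-1)$. This is nonpositive exactly when $\pi\le1-1/v$, which dictates the law of $q$.

The rest of the design deals with cleverer cartels. Challenges enter the hurdle exponentially, so every member's deviation looks the same in every state. A cartel might order its members to challenge until no further saving remains. The slow decay of $h_i^p$ prevents this, as Step 4 shows. All projects share one hurdle, so a single deviation collects the savings from all of the cartel's shams.

CF is also a direct relative of QF. Take one divisible good with values $2\theta_i\sqrt F$ and let the grid become fine. Put $\Theta=\sum_i\theta_i$ and $\alpha=1/\max\{\lambda,y\}$. Under truthful play funding is $F=\alpha^2\Theta^2$, and integrating (1) over increments gives the bill $c_i=\alpha\theta_i^2$. Hence

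$$F=\alpha\Big(\sum_i\sqrt{c_i}\Big)^2 .$$

For these values CF is the QF formula with a matching coefficient drawn uniformly from $(0,1/\kappa]$ and capped at $1/\lambda$. Square-root values also play a special role in the analysis of QF under incomplete information by Freitas and Maldonado (2024).

### 4.4 Optimality

Both lower bounds use a single project of cost one. Write $v=\sum_iv_i$.

**Theorem 2 (The Cost of Preventing Theft).**

(a) Consider a voluntary, $1$-theft-proof mechanism for $n$ citizens, with arbitrary messages. Let values be independent and exponential with mean $b/n$, where $b>\lambda$. In every Bayes–Nash equilibrium the project is funded with probability at most $1-1/b+1/\sqrt n$. Expected welfare, as a fraction of expected first-best welfare, is at most

$$1-\frac1b+\frac1{\sqrt n}\Big(1+\frac b{b-\lambda}\Big).$$

(b) Let $k\ge2$. Consider a voluntary mechanism for $k$ identities in which truthful reporting is an ex post equilibrium. Suppose no profile of reports lets a lone holder of all $k$ identities profit from a sham. If the mechanism achieves at least a fraction $1-\kappa/v$ of first-best welfare whenever $v>\lambda$, then $\kappa\ge k-1$.

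**Proof.** Take any voluntary mechanism for $m$ citizens with independent exponential values of mean $\mu$, and fix an equilibrium. Let $\chi$ indicate funding, let $\pi=\mathbb E\chi$, and let $\pi_i(w)=\mathbb E[\chi\mid v_i=w]$.

Let $U_i(w)$ be $i$'s optimal interim payoff when her value is $w$. It is convex and Lipschitz, its derivative is $\pi_i$ almost everywhere, and $U_i(0)\ge0$ by voluntariness. Hence $\mathbb E\,U_i(v_i)\ge\int_0^\infty\pi_i(w)e^{-w/\mu}dw=\mu\pi$. Summing over citizens, with bills $t_i$,

$$\mathbb E\Big[v\chi-\sum_it_i\Big]\ge m\mu\pi.\tag{8}$$

(a) Let all $n$ citizens form a cartel around a sham. The contract draws $(v_1,\dots,v_n)$ from the same distribution, tells $v_i$ to member $i$, and sets

$$\Pi_i=v_i\chi-(v-1)^+/n .$$

This is feasible because $v\chi-(v-1)^+\le\chi$. The subtracted term does not depend on messages, so the original equilibrium is an equilibrium of the contract. Theft-proofness and (8) give

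$$b\pi\le\mathbb E(v-1)^+\le b-1+\mathbb E|v-b|\le b-1+b/\sqrt n .$$

This is the first claim. Expected welfare is $\mathbb E[(v-\lambda)\chi]\le(b-\lambda)\pi+b/\sqrt n$, while expected first-best welfare is at least $b-\lambda$. The second claim follows.

(b) Take $m=k$ and regard $\pi$ as a function of $\mu$. Differentiating the exponential density gives $\mu^2\pi'(\mu)=\mathbb E[(v-k\mu)\chi]$. Since the lone holder cannot profit, expected bills are at least the funding probability at every profile. Together with (8),

$$\pi(\mu)\le\mathbb E\sum_it_i\le\mu^2\pi'(\mu).$$

So $e^{1/\mu}\pi(\mu)$ is nondecreasing. Its limit is at most one, and hence $\pi(\mu)\le e^{-1/\mu}$.

The welfare guarantee says that the project fails with probability at most $\kappa/v$ whenever $v>\lambda$. Since $v$ has a gamma distribution with shape $k$ and scale $\mu$,

$$1-e^{-1/\mu}\le\kappa\,\mathbb E[1/v]+\Pr[v\le\lambda]=\frac{\kappa}{(k-1)\mu}+O(\mu^{-k}).$$

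Multiply by $\mu$ and let $\mu\to\infty$. ∎

By (a) and the law of large numbers, a guarantee of $1-\kappa/b$ for all populations and all values requires $\kappa\ge1$. The cartel in that proof conditions only on its own state and the funding decision, so hiding the reports would not help.

CF with $\kappa=2k$ meets the hypotheses of (b). A contract can fix the lone holder's reports by paying her nothing if she changes them. Her payoff is continuous in her challenges and nonpositive when their sum is large. A profitable message would therefore yield a profitable equilibrium, contrary to Theorem 1.

The best coefficient thus lies between $\max\{1,k-1\}$ and $2k$.

## 5. Variations and Extensions

### 5.1 General values and priced challenges

For $k=1$, a different billing rule removes the factor of two and charges challengers for the harm they cause. It also handles negative values and failures of concavity, both of which BHW raise. Its protection is narrower: it covers cartels that contain everyone who makes a nonzero report.

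Let $X$ be a finite set of funding plans with costs $K(x)$. There is a null plan $0$ with $K(0)=0$, and all other costs are positive. Values $V_i$ and reports $R_i$ are arbitrary real functions on $X$ that vanish at $0$. Their sums are $V$ and $R$.

For such a function $Q$ and a price $\rho>0$, let $W_Q(\rho)=\max_x[Q(x)-\rho K(x)]$. Let $x_Q(\rho)$ be a cheapest maximizer, with remaining ties broken in a fixed order. Then $K(x_Q(\rho))$ is nonincreasing and right-continuous in $\rho$, and is zero for large $\rho$.

The first best is $x^*=x_V(\lambda)$, with welfare $W^*=W_V(\lambda)$. If $x^*\ne0$, put $b=V(x^*)/K(x^*)$.

**Definition 3 (Priced Challenge Finance).** Under *Priced Challenge Finance* (PCF), each identity submits $R_i$ and $z_i\ge0$. With $q$ as before, the sponsor publishes the reports and $y=e^Zq$, and chooses $x=x_R(\max\{\lambda,y\})$. Put

$$a_i=e^{Z-z_i},\qquad Q_i=R/a_i-R_i,\qquad\rho_i=\max\{\lambda/a_i,\,q\}.$$

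Identity $i$ pays

$$t_i=\mathbb E_q\big[W_{Q_i}(\rho_i)-Q_i(x)+\rho_iK(x)\big]\ge0 .$$

If $R_i=0$ and $z_i=0$, then $x$ maximizes $Q_i-\rho_iK$, so $t_i=0$. Thus PCF is voluntary.

**Theorem 3 (The Exact Constant).** PCF has the following properties.

(i) For citizens with one identity and no side contract, truthful reporting with no challenge is an ex post equilibrium.

(ii) In that equilibrium, expected total value is $V(x^*)-K(x^*)$. If $x^*\neq0$, expected welfare is at least $(1-1/b)W^*$.

(iii) Consider a cartel whose members hold one identity each, and suppose outsiders always report zero. If $\sum_j\Pi_j\le U(\omega)+K(x)$ always, with $U$ integrable, then $\sum_j\mathbb E\,\Pi_j\le\mathbb E\,U$ in every equilibrium.

In particular, with a single project PCF is $1$-theft-proof, and by Theorem 2(a) its guarantee is the best possible.

**Proof.** (i) If nobody else challenges, then $Q_i=R-R_i$ and $\rho_i=\max\{\lambda,q\}$. Up to a term she cannot affect, $i$'s payoff is $\mathbb E_q[V_i(x)+Q_i(x)-\rho_iK(x)]$. The message $(V_i,0)$ maximizes the integrand for every $q$.

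(ii) If $x^*=0$, nothing is funded. Otherwise write $W=W_V$. Almost everywhere $W'(\rho)=-K(x_V(\rho))$, so $V(x_V(\rho))=W-\rho W'=-\rho^2(W/\rho)'$. Hence

$$\mathbb E\,V(x)=\Big(1-\frac1\lambda\Big)V(x^*)+\frac{W(\lambda)}\lambda=V(x^*)-K(x^*).$$

Next, $x=x_V(\rho)$ satisfies $V(x)\ge bK(x)$ for every $\rho\ge\lambda$. For $\rho\ge b$, compare $x$ with the null plan. For $\rho<b$, compare it with $x^*$ and use $K(x)\le K(x^*)$:

$$V(x)\ge V(x^*)-\rho\big(K(x^*)-K(x)\big)\ge bK(x).$$

Expected welfare is therefore at least

$$(1-\lambda/b)\,\mathbb E\,V(x)=(1-\lambda/b)(b-1)K(x^*)=(1-1/b)W^* .$$

(iii) Fix an equilibrium of a cartel with $n$ members, and fix $\omega$. Put $a=e^Z$ and $f(q)=K(x_R(\max\{\lambda,aq\}))$. Let $\varepsilon>0$ and $\eta=e^\varepsilon-1$.

If any one member adds $\varepsilon$ to her challenge, the plan changes from $x$ to a plan $x'$ of cost $f(e^\varepsilon q)\le f(q)$. For a function $Q$ on $X$, write $\Delta Q=\mathbb E_q[Q(x)-Q(x')]$. Define

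$$J=\mathbb E_q\big[q\,(K(x)-K(x'))\big]=\int_1^\infty\frac{f(q)-f(e^\varepsilon q)}q\,dq=\int_1^{e^\varepsilon}\frac{f(q)}q\,dq .$$

Then $0\le J/\eta\le\max K$, and $J/\eta\to f(1)$ as $\varepsilon\to0$.

When $x\ne x'$, plan $x$ is optimal for $R$ at a price of at least $aq$, and $x'$ is optimal at the price $e^\varepsilon aq$. Comparing the two plans at each price gives

$$J\le\Delta R/a\le e^\varepsilon J.\tag{9}$$

Neither $Q_i$ nor $\rho_i$ depends on $z_i$, and $\rho_i\ge q$. So if member $i$ deviates, her new bill $t_i'$ satisfies $t_i-t_i'\ge J-\Delta Q_i$.

The members' reports sum to $R$, so $\sum_iQ_i=(\sum_ie^{z_i}-a)R/a$. Moreover $\sum_ie^{z_i}-a\le n-1$, because $a\ge\prod_ie^{z_i}\ge1+\sum_i(e^{z_i}-1)$. With (9), this yields

$$\sum_i(t_i-t_i')\ \ge\ nJ-(n-1)e^\varepsilon J=\big(1-(n-1)\eta\big)J.\tag{10}$$

Each $t_i$ is integrable in equilibrium, since abstaining is free. Each difference in (10) is at most $t_i$, and their sum is bounded below by a constant. Each difference is therefore integrable.

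By (4), member $i$'s incentive constraint reads

$$e^\varepsilon\,\mathbb E[\Pi_i;\,q<e^\varepsilon]-\eta\,\mathbb E\,\Pi_i\ \ge\ \mathbb E[t_i-t_i'] .$$

Sum these constraints, use (10) and $\sum_i\Pi_i\le U+f(1)$, and divide by $\eta$:

$$\sum_i\mathbb E\,\Pi_i\le\mathbb E\,U+\mathbb Ef(1)-\big(1-(n-1)\eta\big)\,\mathbb E[J/\eta].$$

Let $\varepsilon\to0$ and apply bounded convergence. Since bills are nonnegative, taking $U=0$ gives theft-proofness for a single project. ∎

When $\lambda=1$, part (ii) says that truthful citizens receive, before bills, exactly $W^*$. This is what they would obtain by cooperating perfectly with no sponsor. Part (iii), applied to the whole society with $U=W^*$, says that no side contract gives them more in total.

### 5.2 Keeping bills uninformative

The bill $t_i$ depends on $a_i$, so it could reveal other citizens' challenges to a cartel that talks after the round. This leak can be closed with an unbiased single-sample estimate, in the spirit of Babaioff, Kleinberg and Slivkins (2015).

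Fix the reports and $z_i$, and write $t_i=g(a_i)$. Since $X$ is finite, $g$ is bounded and Lipschitz as a function of $1/a_i$. Charge $g(s)-sg'(s)$ instead, where $s=e^{-z_i}y=a_iq$. The expected charge is

$$\int_{a_i}^\infty\big(g(s)-sg'(s)\big)\frac{a_i}{s^2}\,ds=g(a_i).$$

All incentives are unchanged. The realized bill, which may now be negative, depends only on the public record and the payer's own challenge.

## 6. Applications

**Grant rounds.** BHW's example of a matching coefficient of $0.1$ corresponds to $\lambda\approx10$. With $\lambda=10$, truthful play in CF retains at least 80 percent of first-best welfare when $k=1$, and at least 60 percent when $k=2$. PCF retains at least 90 percent, with its narrower protection. Under truthful play, neither mechanism ever spends more than the first best. The bounds also put a value on identity verification: each additional identity that the sponsor must tolerate per person lowers the CF guarantee by $2/b$.

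**Campaign finance.** Disclosure and anonymity are usually treated as rival safeguards. Theorem 1 shows that, as far as theft of a subsidy is concerned, all declarations of support can be disclosed. Secrecy is needed only for the challenges, the draw and the bills, including any totals that would reveal them.

## 7. Conclusion

In the model studied here, a sponsor can subsidize public goods on the basis of private reports without making sham projects profitable for any cartel. The worst-case welfare cost is of order $k/b$ and does not grow with the size of the society or of the cartel. For one project and one identity per person, it is exactly $1/b$.

Several limitations remain. In CF, a citizen who reports nothing can raise the hurdle for every project at no charge. Nobody with nonnegative values and no side contract gains from doing so, but a saboteur could cancel a round. PCF prices this harm, at the cost of narrower protection, and we do not know whether one mechanism can have both virtues. Our results concern a single round and exact best responses, although each member's gain from challenging is small. Both mechanisms ask for valuations, which is more demanding than asking for contributions. Finally, the optimal coefficient for $k\ge2$ is determined only between $k-1$ and $2k$.
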